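# BEYOND DIAGONALIZATION: BOUNDS ON THE DETERMINISTIC WORK FOR CONVEX SEMI-INFINITE MINIMAX DESIGN PROBLEMS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We consider the problem $\min_x\max_y\phi(x,y)$, with $x\in[-1,1]^n$ and $y\in[0,1]^d$, where $\phi$ is bounded, convex in $x$ and Lipschitz in $y$. Work is the number of evaluations of $\phi$ and of a subgradient; arithmetic is free. Computing the cost of one design to accuracy $\varepsilon$ takes a *sweep* of about $\varepsilon^{-d}$ evaluations. Every diagonalization strategy on uniform grids needs order $n$ sweeps in the worst case.

We prove that, for fixed $d$ and $\varepsilon\to0$, the best deterministic method needs at least $n^{(d+2)/(2d+2)}$ and at most $n^{(2d+2)/(3d+2)}$ sweeps, up to powers of $\log n$. For a single frequency or time interval these bounds are $n^{3/4}$ and $n^{4/5}$. Thus diagonalization misses the optimal work by a power of $n$, and no deterministic method can remove the polynomial dependence on $n$. Our upper bound takes effect only for $\varepsilon\le n^{-Cn}$. High accuracy is needed for any such gain: for $\varepsilon=n^{-a}$, with $a\ge3$ fixed, $n$ sweeps are necessary and sufficient up to powers of $\log n$.

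## KEY WORDS

diagonalization, semi-infinite minimax problems, oracle complexity, nested convex bodies.

## 1. INTRODUCTION

A specification that must hold at every frequency, or at every instant, can be tested only on a grid. When such a specification is used in a design optimization, most of the computing time goes into repeating this test.

A typical example is the minimization of the tracking error of a linear feedback system with plant $P$. With a $Q$-parametrized controller, it has the form

$$\min_{x\in X}\ \max_{\omega\in[\omega_0,\omega_1]}\ \bar\sigma\,[\,I-P(j\omega)Q(x,j\omega)\,], \tag{1.1}$$

where $Q$ is affine in the $n$ design parameters $x$. The function being maximized is convex in $x$ and Lipschitz in $\omega$. More generally, the index may range over a $d$-dimensional box. The cost of one design can then be found to accuracy $\varepsilon$ by one sweep through a grid of about $\varepsilon^{-d}$ points.

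Diagonalization methods run a minimax algorithm on successively finer grids, refined by a closed-loop rule [Kle.1] or by a preassigned schedule. He and Polak [He.1] optimized the schedule for an algorithm with linear rate $\theta$. For monomial work, their strategy costs a bounded number of sweeps of the last grid, and this number is proportional to $1/\ln(1/\theta)$. Later work compares algorithms and precision schedules in a similar way [Roy.1, Van.1, Ard.1]. These analyses optimize the use of a given algorithm. They leave open how few sweeps would suffice for the *best* algorithm.

For nonsmooth convex problems, the classical answer comes from cutting-plane methods, which use $O(n\log(1/\varepsilon))$ sweeps [Nem.1]. Results for finitely many unrelated components, such as [Cla.1, Woo.1, Car.1], do not settle the question. Their algorithms do not use continuity in the index, and their hard instances do not have it. The sampling method of [Gla.1] does use continuity, and its bound is of order $\varepsilon^{-2}$ sweeps. In a different model, with gradients of tunable accuracy, randomized multilevel methods can make optimization as cheap as one evaluation [Pai.1]. We know of no earlier deterministic method that uses $o(n)$ sweeps as $\varepsilon\to0$, and of no earlier lower bound, valid for all deterministic methods, that grows with $n$ in this limit.

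We give both. Our method tests *different* designs at different grid points and combines them by convexity. It computes centroids and volumes of polytopes, so it is a bound on information and not a practical procedure. It relies on two theorems on isotropic convex bodies, due to E. Milman [Mil.1] and to Bizeul and Klartag [Biz.1].

Section 2 formulates the problem and states the results. Sections 3 and 4 describe the coarse stages and the final stage of the method. Section 5 proves the lower bound. Geometric lemmas are collected in the Appendix.

## 2. THE WORK OF A DESIGN PROBLEM

Let $n\ge2$, $X=[-1,1]^n$ and $Y=[0,1]^d$, and let $|\cdot|$ be the maximum norm on $Y$. We consider

$$\mathbf P:\quad \hat\psi\triangleq\min_{x\in X}\psi(x),\qquad \psi(x)\triangleq\max_{y\in Y}\phi(x,y). \tag{2.1}$$

**Assumption 2.1.** The function $\phi:X\times Y\to[0,1]$ is continuous and convex in $x$, and $|\phi(x,y)-\phi(x,y')|\le|y-y'|$. A *call* at $(x,y)$ returns an affine function $A$ such that $A\le\phi(\cdot,y)$ on $X$ and $A(x)=\phi(x,y)$. ■

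**Definition 2.1.** $W(n,d,\varepsilon)$ is the least number of calls with which a deterministic (measurable) algorithm finds $x\in X$ with $\psi(x)\le\hat\psi+\varepsilon$, for every $\phi$ and all answers that satisfy Assumption 2.1. ■

A *grid method* is an algorithm which, in each iteration, chooses one design $x$ and an integer $q$, and makes a call at $(x,y)$ for every $y\in\{0,1/q,\dots,1\}^d$. Diagonalization on uniform grids is a grid method, whatever its inner algorithm and its refinement rule. The following bound adapts a classical argument from [Nem.1].

**Proposition 2.1.** For $\varepsilon\le1/8$, every deterministic grid method needs at least $n(8\varepsilon)^{-d}$ calls in the worst case.

**Proof:** Let $y^\circ=(4\varepsilon,\dots,4\varepsilon)$, let $F(x)=2\varepsilon\max_j(1-s_jx_j)$ with signs $s_j=\pm1$, and let $\phi(x,y)=\max\{0,F(x)-|y-y^\circ|\}$. Then $\hat\psi=0$, and $\phi$ vanishes on every grid with $q\le1/(8\varepsilon)$.

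When a finer grid is used at $x$, take the unassigned coordinate $j$ with the largest $|x_j|$ and choose $s_j$ so that $s_jx_j\le0$. The assigned coordinates then determine $F(x)$ and a subgradient. After fewer than $n$ such iterations, a remaining sign can be chosen so that the output has cost at least $2\varepsilon$. ■

Our main results are the following. Here $C$ is an absolute constant, while $C_d,c_d>0$ depend only on $d$.

**Theorem 2.1.** For all $n\ge2$ and $\varepsilon\le1/n$,

$$W(n,d,\varepsilon)\le C_d\,n^{\frac{2d+2}{3d+2}}(\log n)^C\,\varepsilon^{-d}+n^{Cn}\log(1/\varepsilon). \tag{2.2}$$ ■

**Theorem 2.2.** Let $n\ge C_d$, $\varepsilon\le n^{-3}$ and $\ell=\min\{n,\log(1/\varepsilon)\}$. Then

$$W(n,d,\varepsilon)\ge\frac{c_d\,n}{\ell^{\frac d{2d+2}}(\log n)^{d+4}}\ \varepsilon^{-d}. \tag{2.3}$$ ■

**Corollary 2.1.** Let $d$ be fixed and $n$ large. Up to powers of $\log n$:

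(i) for $\varepsilon\le n^{-C'n}$, with $C'$ an absolute constant,

$$n^{\frac{d+2}{2d+2}}\ \lesssim\ \varepsilon^dW(n,d,\varepsilon)\ \lesssim\ n^{\frac{2d+2}{3d+2}};$$

(ii) for $\varepsilon=n^{-a}$, with $a\ge3$ fixed, $\varepsilon^dW(n,d,\varepsilon)$ is of order $n$.

**Proof:** Only the upper bound in (ii) does not follow from the theorems. It is attained by the center of gravity method [Nem.1] on a grid of mesh $\varepsilon$. ■

## 3. THE COARSE STAGES

The coarse stages construct a large ellipsoid on which $\psi$ is known to be small.

Let $B$ be the Euclidean unit ball and $g$ a standard Gaussian vector. For a convex body $P$, let $h_P$ be its support function and $z(P)$ its centroid. For an ellipsoid $E=MB$, define

$$w_E(P)\triangleq\mathbb E\,h_P(M^{-T}g). \tag{3.1}$$

This is the Gaussian width of $P$ in coordinates in which $E=B$. In those coordinates, $\operatorname{diam}P\le3w_E(P)$. With $\Lambda\le C(\log n)^C$ as in Theorem A.1, set

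$$\kappa=96,\qquad w_0=128\,\kappa\Lambda^2n .$$

In Sections 3 and 4, constants multiplying $\delta^{-d}$ or $\varepsilon^{-d}$ may depend on $d$. All other constants are absolute.

**Definition 3.1.** A *$\delta$-state* consists of a number $c$, a polytope $P$ and an ellipsoid $z+E\subset X$ such that

$$\hat\psi+\delta\le c\le\hat\psi+4\delta,\qquad \{\psi\le c\}\subset P\subset X, \tag{3.2a}$$

$$\psi\le c+\delta\ \text{ on } z+E,\qquad w_E(P)\le w_0. \tag{3.2b}$$ ■

The data $c=2$, $P=X$, $z=0$, $E=B$ form a $1$-state.

A *trial* starts from a $\delta$-state and has a level $c'\in[c-5\delta,c]$ and parameters $\rho,\eta\in(0,1/2]$. It works in coordinates in which $E=B$, and it shrinks its own copy of $P$ as follows.

A point is *admissible* if it lies in $(1-\eta)P+\eta z(P)$, for the current $P$. To *submit* an admissible point $u$ to a node $y$ is to make a call at $(u,y)$. If $\phi(u,y)\le c'$, the point is *accepted* at $y$. Otherwise it is *rejected*, and $P$ is replaced by $P\cap\{A\le c'\}$. The trial *fails*, and stops, as soon as $\operatorname{vol}P<\rho^n\operatorname{vol}E$.

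**Lemma 3.1.** Throughout a trial, $P\supset\{\psi\le c'\}$. If the trial fails, then $c'<\hat\psi+5\rho\delta$. Until it fails, $\log\operatorname{vol}P$ decreases by at most $V\triangleq n\log(3w_0/\rho)$. The number of rejections is at most $1+e\eta^{-n}V$.

**Proof:** The inclusion holds because $A\le\psi$. If $\hat x$ solves $\mathbf P$, then $\psi\le\hat\psi+5\rho\delta$ on $(1-\rho)\hat x+\rho(z+E)$. Hence the trial cannot fail when $c'\ge\hat\psi+5\rho\delta$. Initially $\operatorname{vol}P\le(3w_0)^n\operatorname{vol}E$, which gives $V$.

An admissible point is the centroid of a set $(1-\eta)p+\eta P\subset P$. By Grünbaum's inequality, its rejection removes at least the fraction $\eta^n/e$ of the volume of $P$. ■

For $\eta\ge n^{-C}$ and $\rho\ge n^{-C}$, the number of rejections is thus bounded independently of $\varepsilon$. The real expense lies in the accepted points.

In the following trial, each node collects its own segments, but corresponding segments have the same midpoint at all nodes. Let $\mathcal N$ be a $1/(300\kappa\sqrt n)$-net of the unit sphere with $\log|\mathcal N|=O(n\log n)$. Let $m=\lceil100\kappa\log|\mathcal N|\rceil$, and let $c_0$ be the constant in Lemma A.1.

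**Algorithm 3.1 (Coarse Trial).**

*Data:* A $\delta$-state, a level $c'$, $\rho=1/10$, $\eta=1/2$, and $O(\delta^{-d})$ nodes such that every point of $Y$ is within $\delta/4$ of a node.

*Step 0:* Set $s=1$.

*Step 1:* Set $P_s=P$. Let $z_s$ and $\Gamma_s$ be the centroid and covariance matrix of $P_s$. Obtain $S_s$ from $\Gamma_s^{1/2}/(128\Lambda)$ by lowering to $\kappa$ every eigenvalue that exceeds $\kappa$.

*Step 2:* For each node $y$ in turn, choose $b_s(y)$, of norm at most $2\kappa\sqrt n$, so that both points $z_s\pm b_s(y)$ are admissible and

$$\sum_{f\in\mathcal N}\exp\Big(\frac1\kappa\sum_{r=1}^s\Big[\frac{\|S_rf\|}{12}-|\langle f,b_r(y)\rangle|\Big]\Big)\le|\mathcal N|. \tag{3.3}$$

Submit the two points to $y$, and choose $b_s(y)$ again if one is rejected. If at any moment $\operatorname{vol}P<(1-c_0)\operatorname{vol}P_s$, discard all the $b_s(y)$ and return to Step 1.

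*Step 3:* If $s=m$, stop. Else replace $s$ by $s+1$ and go to Step 1. ■

**Lemma 3.2.** The choice in Step 2 is always possible, and Algorithm 3.1 makes $O(\delta^{-d}n\log n)+n^{O(n)}$ calls. If it does not fail, it yields an ellipsoid $z'+E'\subset X$ on which $\psi\le c'+\delta/2$, and its final polytope satisfies $w_{E'}(P)\le w_0$.

**Proof:** (i) Let $b=S_sg$. By Lemma A.1, both points $z_s\pm b$ are admissible with probability at least $7/8$. Also $\|b\|\le2\kappa\sqrt n$ with probability at least $3/4$. Condition on these two events.

For a unit vector $f$, the event $|\langle f,b\rangle|\ge\|S_sf\|/4$ has unconditional probability at least $0.8$, and hence conditional probability at least $0.4$. With $p=\|S_sf\|/\kappa\le1$, we get

$$\mathbb E\,e^{-|\langle f,b\rangle|/\kappa}\le1-0.4(1-e^{-p/4})\le e^{-p/12}.$$

So some permitted $b$ does not increase the left side of (3.3).

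(ii) Every discarded sweep lowers $\log\operatorname{vol}P$ by at least $c_0$. The bound on the calls now follows from Lemma 3.1.

(iii) Let $\bar z=\frac1m\sum_sz_s$ and $Z(y)=\frac1m\sum_s[-b_s(y),b_s(y)]$. By convexity, $\phi(\cdot,y)\le c'$ on $\bar z+Z(y)$. By (3.3) and the choices of $\mathcal N$ and $m$, for all $f\in\mathbb R^n$,

$$h_{Z(y)}(f)\ge\frac1{12m}\sum_s\|S_sf\|-\frac{\|f\|}{48}. \tag{3.4}$$

Put $E_s=\frac1{48}(I+S_s)B$ and $z'=\frac1{24}z+\frac{23}{24}\bar z$. Comparing support functions, we find that for every node $y$,

$$z'+\frac1m\sum_sE_s\ \subset\ \frac1{24}(z+B)+\frac{23}{24}(\bar z+Z(y))\ \subset\ X. \tag{3.5}$$

The set on the left does not depend on $y$. Hence, on this set,

$$\psi\le\tfrac1{24}(c'+6\delta)+\tfrac{23}{24}(c'+\delta/4)\le c'+\delta/2 .$$

(iv) We have $(I+S_s)^{-2}\preceq(128\Lambda)^2\Gamma_s^{-1}+\kappa^{-2}I$, and the final $P$ lies in $P_s$. By Gaussian comparison (see the Appendix) and Theorem A.1,

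$$w_{E_s}(P)\le48\,(128\Lambda^2n+w_0/\kappa)=w_0 .$$

Lemma A.2 now provides an ellipsoid $E'\subset\frac1m\sum_sE_s$ with $w_{E'}(P)\le w_0$. ■

**Theorem 3.1.** A $\delta$-state can be turned into a $(\delta/2)$-state with $O(\delta^{-d}n\log n)+n^{O(n)}$ calls.

**Proof:** Run Algorithm 3.1 at the levels $c_k=c-k\delta/2$, $k=0,1,\dots$, each time from the given state, until a trial fails. Failure at $c_k$ implies $c_k<\hat\psi+\delta/2$, and success implies $\hat\psi\le c_k+\delta/2$. By (3.2a), the trial with $k=0$ succeeds, and a failure occurs for some $k\le10$.

Let $k$ be the last success, and let $k'=\max\{k-2,0\}$. Then $\hat\psi+\delta/2\le c_{k'}\le\hat\psi+2\delta$. By Lemma 3.2, the result of the trial at level $c_{k'}$ is a $(\delta/2)$-state. ■

## 4. THE FINAL STAGE

The fine grid will be swept fewer than $n$ times. Each node averages the points that it has accepted. These averages differ from node to node, and the ellipsoid of Section 3 absorbs the differences.

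Let $s(P)=\mathbb E[g\,h_P(g)]\in P$ be the Steiner point of $P$, and let $\Pi_P$ be the projection onto $P$. The use of the Steiner point to follow nested convex sets comes from [Bub.1]. The error feedback below is in the spirit of Blackwell's approachability rule [Bla.1].

Let $\tau=O(\sqrt{\log n})$ be the constant of Lemma A.3 for the diameter $3w_0$, and set

$$\gamma=n^{-\frac1{3d+2}},\qquad T=\big\lceil(4\tau w_0/\gamma)^{2/3}+16/\gamma^2\big\rceil,\qquad r=1+\tau w_0/T. \tag{4.1}$$

**Algorithm 4.1 (Fine Trial).**

*Data:* A $\delta$-state, a level $c'$, $\rho=\gamma/5$, $\eta=\gamma/(6w_0)$, and $O((\gamma\delta)^{-d})$ nodes such that every point of $Y$ is within $\gamma\delta$ of a node.

*Step 0:* Set $e(y)=0$ for every node $y$.

*Step 1:* Set $s=s(P)$.

*Step 2:* For each node $y$ in turn, compute $u(y)=\Pi_P(s-e(y))$ and submit $(1-\eta)u(y)+\eta z(P)$ to $y$. After a rejection, repeat this with the new $P$.

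*Step 3:* Set $s'=s(P)$. If $\|s'-s\|>r$, discard this sweep. Else keep it, and replace every $e(y)$ by $e(y)+u(y)-s'$.

*Step 4:* If fewer than $T$ sweeps have been kept, go to Step 1. Else let $\bar s$ be the average of the points $s'$ over the kept sweeps, and return $x=(1-\gamma)\bar s+\gamma z$. ■

**Lemma 4.1.** Algorithm 4.1 makes $O(T(\gamma\delta)^{-d})+n^{O(n)}$ calls. If it does not fail, then $\psi(x)\le c'+7\gamma\delta$.

**Proof:** By Lemma A.3, a discarded sweep lowers $w_B(P)$ by more than $w_0/T$. So at most $T$ sweeps are discarded, and Lemma 3.1 gives the bound on the calls.

Consider a kept sweep and one node, and write $e,u$ for $e(y),u(y)$. The point $s'$ belongs to the set onto which $s-e$ was projected, because $P$ only shrinks. Hence $\langle e,u-s'\rangle\le\langle s-u,u-s'\rangle$, and

$$\|e+u-s'\|^2\le\|e\|^2+\|s-s'\|^2-\|s-u\|^2\le\|e\|^2+r^2. \tag{4.2}$$

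So at the end $\|e(y)\|\le r\sqrt T$ for every node.

Let $\bar u(y)$ be the average of the points accepted at $y$ in the kept sweeps. Each of these is within $3\eta w_0=\gamma/2$ of the corresponding $u(y)$. By (4.1),

$$\|\bar u(y)-\bar s\|\le r/\sqrt T+\gamma/2\le\gamma .$$

Consequently $x=(1-\gamma)\bar u(y)+\gamma(z+v)$ for some $v\in B$, and

$$\phi(x,y)\le(1-\gamma)c'+\gamma(c+\delta)\le c'+6\gamma\delta .$$

Passing from the nodes to all of $Y$ adds $\gamma\delta$. ■

**Proof of Theorem 2.1:** Choose $\delta=2^{-j}$ with $\varepsilon/18<\gamma\delta\le\varepsilon/9$. By Theorem 3.1, a $\delta$-state can be reached with

$$O\big((\gamma/\varepsilon)^dn\log n\big)+n^{O(n)}\log(1/\varepsilon)$$

calls. Now bisect the interval $[c-5\delta,c]$ by means of Algorithm 4.1, starting each trial from this state. The trial at level $c$ succeeds. The level $c-5\delta$, and every level at which a trial fails, is below $\hat\psi+\gamma\delta$.

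After $O(\log n)$ trials we therefore have a success at a level $c'\le\hat\psi+2\gamma\delta$. Its output satisfies $\psi(x)\le\hat\psi+9\gamma\delta\le\hat\psi+\varepsilon$. Finally, $n\gamma^d=n^{(2d+2)/(3d+2)}$ and $T=O(n^{(2d+2)/(3d+2)}(\log n)^C)$. ■

## 5. A LOWER BOUND FOR ALL DETERMINISTIC METHODS

As in [Woo.1], we divide the calls into rounds, and we use the fact that a deterministic method visits only a part of the index set in each round. The new difficulty is that neighboring indices must give nearly the same answers, so that calls made near a node constrain what can be hidden there.

Let $n$ be large in terms of $d$. The constants $C_1,C_2$ below depend only on $d$; $C_1$ is chosen first. Set

$$T=\Big\lfloor\frac n{C_2\,\ell^{d/(2d+2)}\log^4n}\Big\rfloor,\qquad H=\Big\lfloor\frac n{2T}\Big\rfloor,\qquad q=\lceil2\log_2n\rceil, \tag{5.1a}$$

$$r_0=8q\varepsilon,\qquad Q=\lfloor(2r_0)^{-d}/10\rfloor,\qquad G=n^2\varepsilon,\qquad \rho^2=T\min\{1,4(d+2)\ell/n\}. \tag{5.1b}$$

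It suffices to show that no algorithm succeeds with $TQ$ calls. We may assume that it makes exactly $TQ$ distinct calls $(x_t,y_t)$, which we divide into $T$ rounds of $Q$ calls. Let $j(t)$ be the round of call $t$, and let $\hat x$ be the output. After scaling $x$, we take $X=[-a,a]^n$, with $a=2\sqrt{(T\log n)/n}$.

Draw a uniformly random orthonormal basis of $\mathbb R^n$, and divide its first $TH$ vectors into $T$ blocks of size $H$. Let $v_j$ be the first vector of block $j$, and let $F_j$ be the span of the other vectors of that block. Let $V_j$ be the orthogonal complement of blocks $1,\dots,j-1$. Define

$$x^*=\sum_{l\le T}v_l,\qquad B_j=\sum_{l<j}v_l+(\rho B\cap V_j). \tag{5.2}$$

The answers in round $j$ will depend only on blocks $1,\dots,j-1$. We may therefore regard block $j$ as drawn after round $j$, and block $T$ as drawn after $\hat x$ is announced.

With call $t$ we associate an affine function $A_t$ and a *witness* $u_t\in B_{j(t)}$, both selected measurably. Let $\mathcal A_t$ be the set of affine functions $A$ such that

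$$\|\nabla A\|\le G,\qquad A(u_s)\le|y_s-y_t|\quad\text{for all }s<t. \tag{5.3}$$

Let $A_t$ maximize $A(x_t)$ among those $A\in\mathcal A_t$ which are nonpositive on $B_{j(t)}$. The witness is given by the following lemma.

**Lemma 5.1.** There is a point $u_t\in B_{j(t)}$ such that $A(x_t)\le A_t(x_t)$ whenever $A\in\mathcal A_t$ and $A(u_t)\le0$.

**Proof:** Every member of the convex set $\mathcal C=\{A\in\mathcal A_t: A(x_t)>A_t(x_t)\}$ is positive somewhere on $B_{j(t)}$. By the minimax theorem, there is a point $u_t\in B_{j(t)}$ at which all members of $\mathcal C$ are nonnegative. They are then positive there, because a member of $\mathcal C$ stays in $\mathcal C$ when a small constant is subtracted. ■

Call $t$ is answered according to the function

$$\phi_t(x,y)=\max\Big\{0,\ \max_{s\le t}\,[A_s(x)-|y-y_s|]\Big\}. \tag{5.4}$$

The main step is to find one more piece, which is large at the output and agrees with all the witnesses.

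**Lemma 5.2.** With probability tending to $1$ as $n\to\infty$, uniformly in $\varepsilon$ and the algorithm, there exist $y^\circ\in Y$ and an affine function $A^\circ$ such that

$$\|\nabla A^\circ\|\le G,\quad A^\circ(x^*)\le0,\quad A^\circ(\hat x)\ge2\varepsilon,\quad A^\circ(u_s)\le|y_s-y^\circ|\ \text{ for all }s. \tag{5.5}$$

**Proof:** Write $u_s=\sum_{l<j(s)}v_l+z_s$, with $z_s\in V_{j(s)}$ and $\|z_s\|\le\rho$. Set

$$r_1=2\ell^{1/(2d+2)}r_0,\qquad r_2=n^3\varepsilon,\qquad\mu=(r_1/r_0)^d,$$

$$L=\lceil\log_2n\rceil+1,\qquad\sigma=C_1\rho\sqrt{(\log n)/n}.$$

Draw $y^1,\dots,y^q$ uniformly from $Y$, independently of each other and of the basis. They have no influence on the calls. Call $s$ is *near* $i$ if $|y_s-y^i|\le r_1$. It is *relevant* if $|y_s-y^i|\le r_2$ for some $i$. By Markov's inequality, with probability at least $1-1/n$ there are at most $n^{3d+2}$ relevant calls.

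*(i) Choice of an index for each round.* Fix $j$. For $h\ge-1$, let $a_h=j+1-2^h$ if $h\ge0$, and $a_{-1}=j+1$. Let $h^*$ be the largest $h$ with $a_h\ge1$. The sets of rounds $I_h=(a_{h+1},a_h]$, $0\le h\le h^*$, cover the rounds $1,\dots,j$.

Say that $i$ is *light* in $I_h$ if at most $3L\mu2^h$ calls of these rounds are near $i$. Say that $i$ is *good at $j$* if it is light in every $I_h$; every $i$ is good at $0$. Say that $i$ is *free at $j$* if no call of round $j$ is within $r_0$ of $y^i$.

The expected number of calls near $i$ in one round is at most $\mu/10$. Hence $i$ fails to be good at $j$ with probability at most $1/30$. It fails to be free with probability at most $1/10$. So, with probability at least $1-T2^{-q}$, for every $j$ there is an index which is good at $j-1$, good at $j$ and free at $j$. Let $i(j)$ be the first such index, or $1$ if there is none. It is known at the end of round $j$.

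*(ii) The functionals $t_j$.* We construct linear functionals $t_1,\dots,t_T$. The last is $t_T=\langle v_T,\cdot\rangle$.

For $j<T$, suppose that vectors $\zeta_1,\dots,\zeta_q$ are given at the end of round $j$; they are specified in (iv). For $h=h^*,\dots,0$, in this order, let $U_h$ be the sum of the spaces $F_l$ with $a_h\le l<a_{h-1}$, and let $\Pi_h$ be the orthogonal projection onto $V_{a_h}$.

Let $S_h$ be spanned by the images under $\Pi_hR_{h+1}\cdots R_{h^*}$ of the following vectors:

- the $z_s$ for which $j(s)\in I_h$ and $s$ is near some $i$ that is light in $I_h$;
- if $h=0$, also $\zeta_1,\dots,\zeta_q$.

Define the linear map

$$R_hx=\Pi_hx-\arg\min_{p\in S_h}\|\Pi_{U_h}(x-p)\|, \tag{5.6}$$

taking the minimizer of least norm. Finally, set $t_j(x)=\langle v_j,R_0R_1\cdots R_{h^*}x\rangle$.

A vector orthogonal to $U_h$ is merely projected by $R_h$. Hence, for every $j\le T$,

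$$t_j(v_l)=\delta_{jl},\qquad t_j=0\ \text{ on }V_{j+1}. \tag{5.7}$$

*(iii) Estimates for $t_j$.* The space $S_h$ is determined before block $a_h$ is drawn, and $\dim S_h\le3qL\mu2^h+q$. Given the past, $U_h$ is a uniformly random subspace of $V_{a_h}$, of dimension $p_h\ge(H-1)2^{h-1}$. For large $C_2$, we have $H\ge C'\mu\log^4n$ with $C'$ as large as we wish. So (A.1) applies to $S_h$, enlarged by any one vector known at that time, with distortion $1/L$ and failure probability $n^{-3d-6}$.

In particular, $\Pi_{U_h}$ is injective on $S_h$, so that $R_h$ annihilates $S_h$. Thus, for $j<T$,

$$t_j(\zeta_i)=0\ \text{ for all } i,\qquad t_j(z_s)=0\ \text{ if }j(s)\le j\text{ and $s$ is near an $i$ that is good at }j. \tag{5.8}$$

Next let $x\in V_k$ be known at the end of a round $k\le j$. We follow it through the maps $R_h$.

- If $a_{h-1}\le k$, then $R_h$ leaves $x$ unchanged.
- At most one $h$ has $a_h<k<a_{h-1}$. Apply (A.1) to $x$ and to the part of $U_h$ drawn from round $k$ on. This gives $\|\Pi_{U_h}x\|\le2\sqrt{2p_h/n}\,\|x\|$. On $S_h$ we have $\|\Pi_{U_h}p\|\ge\frac12\sqrt{p_h/n}\,\|p\|$. Hence $\|R_hx\|\le7\|x\|$.
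- If $a_h\ge k$, the entering vector $x'$ is known before $U_h$ is drawn. We have $R_hx'\in S_h+\mathbb R\Pi_hx'$ and $\|\Pi_{U_h}R_hx'\|\le\|\Pi_{U_h}x'\|$. So (A.1) gives $\|R_hx'\|\le\frac{L+1}{L-1}\|x'\|$.

There are at most $L$ maps, so the norm grows by at most an absolute factor. Given $F_j$ and the past, $v_j$ is uniform on a sphere in a space of dimension at least $n/2$. Therefore, for a suitable $C_1$,

$$|t_j(x)|\le C_1\|x\|\sqrt{(\log n)/n}. \tag{5.9}$$

By a union bound, with probability $1-o(1)$, (5.8) holds for all $j<T$, and (5.9) holds for all $j\le T$ for the $n$ coordinate vectors and for the $z_s$ of the relevant calls with $j(s)\le j$. For $j=T$ it also holds for $\hat x$. Consequently, for large $n$,

$$\|\nabla t_j\|\le C_1\sqrt{\log n},\qquad|t_j(z_s)|\le\sigma\le\frac1{4q}\ \ (s\text{ relevant}),\qquad|t_T(\hat x)|\le\frac12. \tag{5.10}$$

*(iv) Combining the functionals.* For $j<T$, let $b_{ij}=\mathbf 1[i=i(j+1)]-\mathbf 1[i=i(j)]$, and let $b_{iT}=-\mathbf 1[i=i(T)]$. Define

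$$f_i=\mathbf 1[i=i(1)]+\sum_{j\le T}b_{ij}t_j,\qquad\nu_{is}(j)=\sum_{j(s)\le l\le j}b_{il}\,t_l(z_s).$$

By (5.7),

$$f_i(x^*)=0,\qquad\sum_if_i=1-t_T,\qquad f_i(u_s)=\mathbf 1[i=i(j(s))]+\nu_{is}(T). \tag{5.11}$$

If $j<T$ and $b_{ij}\ne0$, then $i$ is good at $j$. So (5.8) and (5.10) give $\nu_{is}(T)\le\sigma$ whenever $s$ is near $i$.

For the other relevant calls we use an exponential potential, as in balancing games [Spe.1]. Let $\lambda=1/(\sigma\sqrt T)$. In the construction of $t_j$, take

$$\zeta_i=\sum_s e^{\lambda\nu_{is}(j-1)}z_s,$$

summed over the relevant calls with $j(s)\le j$. This vector is known at the end of round $j$. Since $t_j(\zeta_i)=0$ and $e^x\le1+x+x^2$ for $|x|\le1$,

$$\sum_se^{\lambda\nu_{is}(j)}\le\Big(1+\frac1T\Big)\sum_se^{\lambda\nu_{is}(j-1)},$$

with both sums over the same calls. Each new call contributes $1$ when it enters. So the sum never exceeds $e\,n^{3d+2}$, and for every relevant $s$ and large $n$,

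$$\nu_{is}(T)\le\sigma\sqrt T\,\big(2+(3d+2)\log n\big)\le\ell^{1/(2d+2)}. \tag{5.12}$$

The last inequality holds because $\sigma\sqrt T=O(T\sqrt{\ell\log n}/n)$.

*(v) Conclusion.* By (5.10) and (5.11), some $i$ has $f_i(\hat x)\ge1/(2q)$. Put $y^\circ=y^i$ and $A^\circ=r_0(f_i-\sigma)$. The first three conditions in (5.5) follow from (5.10) and (5.11). For the last, let $D=|y_s-y^\circ|$.

- If $D\le r_0$, then $i$ is not free at $j(s)$. So $i\ne i(j(s))$ and $A^\circ(u_s)\le0$.
- If $r_0<D\le r_1$, then $A^\circ(u_s)\le r_0$.
- If $r_1<D\le r_2$, then $A^\circ(u_s)\le r_1$, by (5.12).
- If $D>r_2$, then $A^\circ(u_s)\le G\|u_s-x^*\|\le Gn=r_2$. ■

**Proof of Theorem 2.2:** Given the past, the vector $x^*-\sum_{l<j}v_l$ is uniform on a sphere of radius at most $\sqrt T$ in $V_j$. Recall that $A_t\le0$ on $B_{j(t)}$. If $\rho=\sqrt T$, this gives $A_t(x^*)\le0$. Otherwise $\ell=\log(1/\varepsilon)$, and

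$$\Pr\{A_t(x^*)>0\}\le e^{-n\rho^2/(4T)}=\varepsilon^{d+2}.$$

There are at most $\varepsilon^{-d-1}$ calls. Also $x^*\in X$ with probability at least $1-2/n$. So we can fix a basis for which $x^*\in X$, all $A_t(x^*)\le0$, and (5.5) holds. Let

$$\phi(x,y)=\max\{\phi_{TQ}(x,y),\ A^\circ(x)-|y-y^\circ|\}.$$

This function is convex in $x$ and $1$-Lipschitz in $y$. Moreover $\psi(x^*)=0$ and $0\le\phi\le G\operatorname{diam}X\le1$.

It remains to check that the answers were correct. Let $A(x)-|y-y'|$ be a piece of $\phi$ that was added after call $t$. By (5.3) or (5.5), and the triangle inequality, the function $A-|y_t-y'|$ lies in $\mathcal A_t$ and is nonpositive at $u_t$. By Lemma 5.1, its value at $x_t$ is at most $A_t(x_t)$. Thus $\phi\ge\phi_t$, with equality at $(x_t,y_t)$, and the answer to call $t$ is valid for $\phi$.

Since $\psi(\hat x)\ge2\varepsilon$, the algorithm fails. Hence $W>TQ$, which gives (2.3). ■

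## 6. CONCLUSION

For convex problems that are Lipschitz in the index, no grid method can use fewer than order $n$ sweeps. At polynomially small accuracies, no other deterministic method does better by more than logarithmic factors. As $\varepsilon\to0$, however, the optimal deterministic number of sweeps is a power of $n$ strictly below the first, up to logarithms. For one index interval, it lies between $n^{3/4}$ and $n^{4/5}$.

We have not determined the exact exponent. We also do not know whether a sublinear number of sweeps can be reached with a polynomial amount of arithmetic per call. Our lower bounds do not apply to randomized methods.

## 7. APPENDIX: TECHNICAL RESULTS

We use the following standard facts (see [Bra.1, Ver.1]). Here $P$ is a convex body with centroid $z$ and covariance matrix $\Gamma$, and $\|\cdot\|_K$ is the gauge of $K$.

- (Grünbaum.) Every closed half-space that contains $z$ contains at least the fraction $1/e$ of the volume of $P$.
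- $z+\Gamma^{1/2}B\subset P$. Linear functionals of a uniform point of $P$ have fourth central moment at most an absolute constant times their squared variance.
- (Gaussian comparison.) The expectation of a convex function of a centered Gaussian vector is nondecreasing in the covariance matrix.
- Let $S\subset\mathbb R^D$ be a fixed subspace of dimension $k$, and let $U$ be a uniformly random subspace of dimension $p\ge C\beta^{-2}(k+\log(1/\alpha))$, with $\beta\le1/2$. With probability at least $1-\alpha$,

$$(1-\beta)\|x\|\le\sqrt{D/p}\,\|\Pi_Ux\|\le(1+\beta)\|x\|\quad\text{for all }x\in S. \tag{A.1}$$

We also quote the following theorem. The first inequality is from [Mil.1], and the second is the $M$-bound of [Biz.1]. Neither requires $P$ to be symmetric.

**Theorem A.1.** There is a number $\Lambda$, with $1\le\Lambda\le C(\log n)^C$, such that for every convex body $P\subset\mathbb R^n$,

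$$\mathbb E\,h_P(\Gamma^{-1/2}g)\le\Lambda n,\qquad\mathbb E\,\|\Gamma^{1/2}g\|_{P-z}\le\Lambda. \tag{A.2}$$ ■

**Lemma A.1.** There is an absolute constant $c_0\in(0,1)$ with the following property. Let $P'\subset P$ be a convex body with centroid $z'$ and $\operatorname{vol}P'\ge(1-c_0)\operatorname{vol}P$. Let $b$ be a centered Gaussian vector with covariance at most $\Gamma/(128\Lambda)^2$. Then, with probability at least $7/8$, both points $z\pm b$ lie in $\frac12(P'+z')$.

**Proof:** We may take $z=0$ and $\Gamma=I$. Let $\xi$ be a unit linear functional of a uniform point of $P$. By the Cauchy–Schwarz inequality, the set $P\setminus P'$ contributes at most $\sqrt{c_0}$ to $|\mathbb E\xi|$ and at most $\sqrt{Cc_0}$ to $\mathbb E\xi^2$. So, for small $c_0$, we have $\|z'\|\le1/8$, and the covariance of $P'$ is at least $I/4$.

It follows that $\|z-z'\|_{P'-z'}\le1/4$. By (A.2) and Gaussian comparison, $\mathbb E\|\pm b\|_{P'-z'}\le1/64$. By Markov's inequality, both $\|b\|_{P'-z'}$ and $\|-b\|_{P'-z'}$ are at most $1/4$ with probability at least $7/8$. ■

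The ellipsoid in the next lemma corresponds to the matrix power mean of order $1/2$ [Lim.1].

**Lemma A.2.** For any centered ellipsoids $E_s=M_sB$, $s=1,\dots,m$, there is a centered ellipsoid $E'\subset\frac1m\sum_sE_s$ such that $w_{E'}(P)\le\frac1m\sum_sw_{E_s}(P)$ for every convex body $P$.

**Proof:** Choose matrices $O_s$ of norm at most $1$ that maximize $|\det M|$, where $M=\frac1m\sum_sM_sO_s$. Then $E'=MB$ is contained in $\frac1m\sum_sE_s$. Change coordinates so that $M=I$.

By first-order optimality, $O_s$ maximizes $\operatorname{tr}(M_sO)$ over $\|O\|\le1$. Hence $O_s$ is orthogonal and $N_s=M_sO_s$ is symmetric positive definite. So $E_s=N_sB$ and $\frac1m\sum_sN_s=I$.

Since $N_s^{-1}\succeq2I-N_s$, the matrix $\bar N=\frac1m\sum_sN_s^{-1}$ satisfies $\bar N\succeq I$. By convexity and Gaussian comparison,

$$\frac1m\sum_s\mathbb E\,h_P(N_s^{-1}g)\ge\mathbb E\,h_P(\bar Ng)\ge\mathbb E\,h_P(g).$$ ■

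The last lemma is essentially from [Bub.1].

**Lemma A.3.** Let $P'\subset P$ be convex bodies of diameter at most $D$, and let $\tau=C\sqrt{\log(2+nD)}$. Then

$$\|s(P)-s(P')\|\le\tau\,[w_B(P)-w_B(P')]+1 .$$

**Proof:** The function $\Delta=h_P-h_{P'}$ satisfies $0\le\Delta(g)\le D\|g\|$. For a unit vector $v$,

$$\langle v,s(P)-s(P')\rangle=\mathbb E[\langle v,g\rangle\Delta(g)]\le\tau\,\mathbb E\Delta(g)+D\sqrt n\,\big(\mathbb E[g_1^2;\,g_1>\tau]\big)^{1/2}.$$

The last term is at most $1$ if $C$ is large enough. ■

## 8. REFERENCES

[Ard.1] A. Ardestani-Jaafari, W. Hare and Z. Huang, "Cost-Aware Iteration Allocation for Sequential Multi-Fidelity First-Order Optimization", arXiv:2610.14295, 2026.

[Biz.1] P. Bizeul and B. Klartag, "Distances between Non-Symmetric Convex Bodies: Optimal Bounds up to Polylog Factors", arXiv preprint, 2025.

[Bla.1] D. Blackwell, "An Analog of the Minimax Theorem for Vector Payoffs", *Pacific J. Math.*, Vol. 6, pp. 1-8, 1956.

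[Bra.1] S. Brazitikos, A. Giannopoulos, P. Valettas and B.-H. Vritsiou, *Geometry of Isotropic Convex Bodies*, American Mathematical Society, 2014.

[Bub.1] S. Bubeck, B. Klartag, Y. T. Lee, Y. Li and M. Sellke, "Chasing Nested Convex Bodies Nearly Optimally", *Proc. ACM-SIAM Symposium on Discrete Algorithms*, 2020.

[Car.1] Y. Carmon, A. Jambulapati, Y. Jin and A. Sidford, "Thinking Inside the Ball: Near-Optimal Minimization of the Maximal Loss", *Proc. Conference on Learning Theory*, pp. 866-882, 2021.

[Cla.1] K. L. Clarkson, "Las Vegas Algorithms for Linear and Integer Programming When the Dimension Is Small", *J. ACM*, Vol. 42, pp. 488-499, 1995.

[Gla.1] E. Gladin, A. Popova and G. Babinskii, "Sampled-Max Subgradient Method for Convex Finite-Max Optimization", arXiv:2609.32872, 2026.

[He.1] L. He and E. Polak, "Optimal Diagonalization Strategies for the Solution of a Class of Optimal Design Problems", Memorandum UCB/ERL M88/41, University of California, Berkeley, 1988 (revised 1989).

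[Kle.1] R. Klessig and E. Polak, "An Adaptive Precision Gradient Method for Optimal Control", *SIAM J. Control*, Vol. 11, pp. 80-93, 1973.

[Lim.1] Y. Lim and M. Pálfia, "Matrix Power Means and the Karcher Mean", *J. Functional Analysis*, Vol. 262, pp. 1498-1514, 2012.

[Mil.1] E. Milman, "On the Mean-Width of Isotropic Convex Bodies and Their Associated $L_p$-Centroid Bodies", *Int. Math. Res. Notices*, pp. 3408-3423, 2015.

[Nem.1] A. S. Nemirovsky and D. B. Yudin, *Problem Complexity and Method Efficiency in Optimization*, Wiley, 1983.

[Pai.1] A. Paing and A. Jacot, "Convex Optimization Is Free When Accuracy Is Expensive", arXiv:2609.35418, 2026.

[Roy.1] J. O. Royset and E. Y. Pee, "Rate of Convergence Analysis of Discretization and Smoothing Algorithms for Semiinfinite Minimax Problems", *J. Optim. Theory Appl.*, Vol. 155, pp. 855-882, 2012.

[Spe.1] J. Spencer, "Balancing Games", *J. Combinatorial Theory, Series B*, Vol. 23, pp. 68-74, 1977.

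[Van.1] G. Van Dessel and F. Glineur, "Optimal Inexactness Schedules for Tunable Oracle-Based Methods", *Optimization Methods and Software*, 2024.

[Ver.1] R. Vershynin, *High-Dimensional Probability*, Cambridge University Press, 2018.

[Woo.1] B. Woodworth and N. Srebro, "Tight Complexity Bounds for Optimizing Composite Objectives", *Advances in Neural Information Processing Systems*, 2016.
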